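# Nearly Instance-Optimal Cold Start in the Latent Source Model for Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that knew the population of tastes in advance could question each new user adaptively, moving from broad items to niche ones. A collaborative filtering system must discover the population while it asks. We show that this costs only polylogarithmic factors in time. In the latent source model of Bresler, Chen and Shah, users of $k$ unknown types give noisy ratings and never consume an item twice. For arbitrary types and polynomially many users, we give a polynomial-time algorithm that sorts almost all users into neighborhoods in $\mathrm{polylog}(k/\varepsilon)/\varepsilon$ time steps. In every neighborhood, it predicts every item, with $\mathrm{poly}(k/\varepsilon)$ exceptions, to mean squared error $\varepsilon$. Now take the best average reward that a recommender *knowing the model* can earn over $t$ steps, after an adversary removes polynomially many items. If ratings are not nearly deterministic, our algorithm approaches this reward after $t\cdot\mathrm{polylog}(kt)$ steps. No separation between types is assumed. The algorithm applies random and joint exploration recursively: the first finds items on which a neighborhood disagrees, and the second uses them to split it.

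## 1 Introduction

A recommendation system that starts without ratings makes poor suggestions for a while. Bresler, Chen and Shah [1] bounded the length of this cold start for a population of $k$ user types. They combined *random exploration*, which covers the items, with *joint exploration*, in which users rate common items so that they can be compared. If any two types disagree on a constant fraction of the items, their cold start is nearly logarithmic. They closed by conjecturing that the two kinds of exploration are useful in general for learning mixtures actively.

Tastes need not be separated in this way. Two listeners may agree on everything outside one small genre. Someone who knew the population would first find a listener's genre and then ask about it, while randomly chosen items would almost never land there. So the right cold start time depends on the population, and the natural standard is an adaptive recommender that is given the model. Can collaborative filtering keep pace with that recommender on every population, using polynomially many users and polynomial computation?

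We show that it can, up to polylogarithmic factors, provided the recommender does not depend on a few irreplaceable items. Our first contribution is an algorithm that, for any latent sources, builds neighborhoods whose members agree *item by item*. Agreement on average over items would overlook the small genre. Our second contribution is to show that such a neighborhood can stand in for its member in any short adaptive interview, which gives the comparison with the informed recommender.

The obstacle is the number of neighborhoods. Branching on individual noisy ratings gives a tree of depth about $\log(k)/\varepsilon$ with $k^{\Theta(1/\varepsilon)}$ nodes, each needing its own users. We instead learn, from unlabeled users, tests whose outcome is nearly determined by the user's type. At least half of the entropy of each branch is then information about the type. This keeps the tree both shallow and polynomial in size.

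**Outline.** Section 2 gives the model and the benchmark. Section 3 presents the algorithm, its guarantees and three examples. Section 4 proves the guarantees from two lemmas, whose proofs are in the appendix. Section 5 discusses earlier work.

## 2 A Model and a Benchmark for Online Recommendations

There are $n$ users, $m$ items, and at most $k\ge2$ latent sources $p_1,\dots,p_k\in[0,1]^m$. Each user $u$ independently draws a type $Z_u$ from an arbitrary unknown distribution, and we write $p_{ui}$ for $p_{Z_u i}$. Given the types, the ratings $Y_{ui}\in\{0,1\}$ are independent with means $p_{ui}$.

At each time step $s$, every user $u$ is recommended an item $\pi_{us}$ that she has not consumed, and her rating is revealed. All users start together. The average reward up to time $T$ is

$$
\bar r^{(T)}=\frac1{nT}\sum_{s=1}^T\sum_{u=1}^n\mathbb E\big[\upsilon(p_{u\pi_{us}})\big].
$$

We allow two choices of $\upsilon$. Taking $\upsilon(p)=p$ counts *liked* items. Taking $\upsilon(p)=\mathbf 1\{p>1/2\}$ counts *likable* items, which is the objective of [1].

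An *informed* recommender knows the sources and their weights, but not the users' types. It may be fully adaptive and computationally unbounded. Our benchmark is

$$
\mathrm{OPT}(t,R)=\min_{|\mathcal B|\le R}\ \sup\big\{\bar r^{(t)}:\text{ informed recommenders that use no item of }\mathcal B\big\}.
$$

Some allowance of this kind is necessary. If only $t$ items are likable, an informed recommender is perfect for $t$ steps and nobody can sustain that rate. Our $R$ can be polynomial in $k$ and $t$, however large the catalogue is.

Finally, an *interview of length $t$* is a randomized adaptive procedure that asks one user to rate at most $t$ distinct items. Logarithms are natural unless a base is shown. Computation is counted in real arithmetic, with eigendecomposition as a polynomial-time operation.

## 3 A Recursive Collaborative Filtering Algorithm and Its Performance Guarantee

**Algorithm.** Collaborative-Split grows a questionnaire while users move through it. Each node of the questionnaire is a set of users. A small fraction of users are *scouts*, divided in advance into batches. The $j$-th batch follows the questionnaire like everyone else, and those of its members who reach the $j$-th node created are used to train that node. All other users are *ordinary*. Their ratings affect only their own route.

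We reserve $T_{\rm learn}$ filler items, which are given to waiting users and whose ratings are ignored. The set $\mathcal U$ consists of the fillers and all item pools chosen so far.

> **Algorithm 1: Collaborative-Split**
>
> **Input:** $k,\varepsilon,\delta,R$. The parameters $N,M,\ell_r$ and the length of a pass are set in Section 4.
>
> Run $\lceil\log_2(1/\delta)\rceil$ passes of equal length. At the start of a pass, put all users who are not in a final node into a new root. Until the pass ends, process all new nodes $v$ in parallel:
>
> 1. If fewer than $N$ of the scouts assigned to $v$ have arrived, abandon $v$.
> 2. **(Random exploration)** Scouts rate random items outside $\mathcal U$. Either declare $v$ *final* and compute a profile $\hat p_v$, or find a pool $\mathcal S$ of $M$ items on which the users of $v$ disagree.
> 3. **(Joint exploration)** For scales $r=\frac18,\frac1{64},\dots$, scouts rate $2\ell_r$ random items of the common pool $\mathcal S$. Stop on finding a one-bit test on which two users disagree far more often than one user disagrees with herself. If none is found, abandon $v$.
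> 4. **(Split)** The remaining users of $v$ take the test. Its outcomes define two new nodes.

Steps 2 and 3 are specified in Appendices A.1 and A.2. We call the final nodes *neighborhoods*.

**Theoretical performance guarantee.** Our first result assumes nothing about the sources or their weights.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\varepsilon,\delta\in(0,\frac12]$ and $Q=k/(\varepsilon\delta)$, and suppose that*

$$
Q^C\le R\le m,\qquad n\ge (Qm/R)^C+Q^C m\log m. \tag{1}
$$

*Then Collaborative-Split uses at most $\delta n$ scouts and $\mathrm{poly}(n,m)$ computation, and it stops after*

$$
T_{\rm learn}=O\!\left(\frac{\log k\,\log Q\,\log(1/\varepsilon)\,\log(1/\delta)}{\varepsilon}\right)
$$

*time steps. With probability at least $1-\delta$, the questionnaire it builds has the following properties, where $u$ is an ordinary user.*

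*(a) There are at most $Q^C$ neighborhoods, and $u$ ends in one of them with probability at least $1-\delta$.*

*(b) There is a set $\mathcal B\supseteq\mathcal U$ of at most $R$ items such that, for every neighborhood $v$ and every item $i\notin\mathcal B$,*

$$
\mathbb E\big[(p_{ui}-\hat p_{vi})^2\mid u\in v\big]\le\varepsilon .
$$

The learning time depends on neither $m$ nor $R$. One may take $R=\lceil Q^C\rceil$ exceptions with polynomially many users. One may instead exclude a fixed fraction of the catalogue, with $n$ nearly linear in $m$.

Exceptions cannot be avoided. Suppose two equally likely types like one item with probabilities $\frac14$ and $\frac34$, and like every other item with probability $\frac12$. Then all ratings are independent fair coins, so no algorithm can locate that item.

For the comparison with informed recommenders we use two conditions. The second is from [1] and is needed only for the likable objective.

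- **A0 (No nearly deterministic ratings).** All $p_{zi}$ lie in $[\beta,1-\beta]$.
- **A1 (No ambiguous items).** All $p_{zi}$ satisfy $|p_{zi}-\frac12|\ge\Delta$.

**Theorem 2.** *Let $t\ge1$ and $\delta\in(0,\frac12]$, and assume A0. For the liked objective put $\varepsilon=\beta\delta^2/t$. For the likable objective assume also A1 and put $\varepsilon=\min\{\beta\delta^2/t,\ \delta\Delta^2\}$. Suppose $R\le m/2$ and that (1) holds with a larger absolute constant $C'$.*

*Then there is a $T_{\max}\ge\max\{R/Q^{C'},\,T_{\rm learn}/\delta\}$ such that Collaborative-Split, followed by recommending the top items of each profile, achieves*

$$
\bar r^{(T)}\ge\Big(1-\frac{T_{\rm learn}}T\Big)\big(\mathrm{OPT}(t,R)-7\delta\big)
\qquad\text{for all }T_{\rm learn}\le T\le T_{\max}.
$$

*Without A0, the same holds with $\beta\delta^2/t$ replaced by $\delta^2/t^2$.*

For fixed $\beta,\Delta,\delta$, we have $T_{\rm learn}=O(t\log k\,\log(kt)\log(2t))$. Thus the reward that an informed recommender can robustly earn by time $t$ is earned, up to $8\delta$, by time $t\cdot\mathrm{polylog}(kt)$ without the model.

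Three examples illustrate the theorems. We use the fact that for $m'\ge16\log k$ there are $k$ binary words of length $m'$ at pairwise distance at least $m'/4$; random words have this property with positive probability.

**Example 1 (incoherent sources).** Assume A0, A1 and the $\gamma$-incoherence condition of [1], namely $\frac1m\langle 2p_z-\mathbf1,2p_y-\mathbf1\rangle\le4\gamma\Delta^2$ for $z\ne y$. Then $\frac1m\sum_i(p_{zi}-p_{yi})^2\ge2\Delta^2(1-\gamma)$.

Let each type find a fraction $\mu$ of the items likable, and let $R\le m\min\{\Delta^2(1-\gamma),\mu/2\}$. By Lemma 5 below, an informed recommender identifies a user with probability $1-\delta$ from $O(\log(k/\delta)/(\Delta^2(1-\gamma)))$ random ratings. For fixed $\beta$ and $\delta$, Theorem 2 therefore gives a cold start of $\Delta^{-2}(1-\gamma)^{-1}$ times logarithms. The bound in [1] grows at least as $\Delta^{-4}(1-\gamma)^{-2}$.

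**Example 2 (genres and niches).** Take $k\ge4$ equally likely types $(a,b)$, with $a\in[k/2]$ and $b\in\{0,1\}$. Half of the items are general. Type $(a,b)$ likes them with probability $\frac18$ or $\frac14$, according to the $a$-th codeword. The other half form $k$ equal blocks. Block $(a,b)$ is liked with probability $\frac34$ by type $(a,b)$, and with probability $\frac14$ by all other types.

Let $R\le m/(4k)$. An informed recommender finds $a$ from $O(\log(k/\delta))$ general items, and then finds $b$ from $O(\log(1/\delta))$ items of block $(a,0)$. So for fixed $\delta$, our algorithm recommends a $1-O(\delta)$ fraction of likable items after $\mathrm{polylog}(k)$ steps.

In contrast, $T$ items chosen independently of a user's type meet her two blocks with probability at most $2T/k$. If they miss, $b$ remains a fair coin. After any such schedule of random and joint exploration, the next recommendation is likable with probability at most $\frac12+T/k$, even if the model is known. Adapting the exploration to the user thus gives an exponential gain.

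**Example 3 (a lower bound).** Let $\varepsilon\le1/640$, $\delta\le1/20$ and $R\le m/8$. Take $k$ equally likely sources with entries $\frac12\pm a$, where $a^2=160\varepsilon$ and the signs follow the codewords.

Suppose a questionnaire of length $T$ satisfies (a) and (b). Decode a user's type as the source nearest to her profile outside $\mathcal B$. Any two sources satisfy $\frac1m\sum_{i\notin\mathcal B}(p_{zi}-p_{yi})^2\ge a^2/2$, so by Markov's inequality decoding succeeds with probability at least $1-\delta-8\varepsilon/a^2\ge0.9$.

The likelihood ratio of each type against fair coins has second moment at most $(1+4a^2)^T$. By Cauchy–Schwarz, any decoder succeeds with probability at most $\sqrt{(1+4a^2)^T/k}$. Hence $T=\Omega(\log(k)/\varepsilon)$, and the time in Theorem 1 is optimal up to its last three logarithmic factors.

## 4 Proofs of Theorems 1 and 2

We first fix the parameters. Put

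$$
j_0=\lceil\log_{64}(6/\varepsilon)\rceil,\qquad \varepsilon'=\frac{\varepsilon}{384j_0},\qquad \eta=\frac{10^{-5}\varepsilon'}k .
$$

The *scales* are the numbers $r=8^{-j}$ with $j\ge1$ and $r^2\ge\varepsilon'$. For a large absolute constant $C_1$, let

$$
\ell_r=\Big\lceil \frac{C_1\log Q}{r^2}\Big\rceil,\qquad
M=\Big\lceil\frac{3\cdot10^4\max_r\ell_r^3}{\eta}\Big\rceil,\qquad
\Lambda=\frac{10^3C_1\log Q}{\varepsilon'} .
$$

A pass lasts $\lceil\Lambda(8\log k+1)\rceil$ time steps, which gives the stated $T_{\rm learn}$. Finally let

$$
\rho_0=\delta k^{-8},\qquad J=\lceil 9T_{\rm learn}/\rho_0\rceil,\qquad \delta_0=\delta/(3J).
$$

All these quantities and their reciprocals are $Q^{O(1)}$. The algorithm processes at most $J$ nodes. By (1), we have $|\mathcal U|\le T_{\rm learn}+JM\le R/2$.

For a node $v$, let $\nu$ be the law of the type $Z$ of a user who reaches $v$. Her route depends only on her ratings in $\mathcal U$ and on independent coins. Given her type, her ratings outside $\mathcal U$ are therefore still independent with means $p_{Zi}$. We call such a user a *sample from $v$*.

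The next two lemmas use $N$ samples in total, where

$$
N=(Qm/R)^{O(1)}+Q^{O(1)}m\log m ,
$$

and polynomial computation. The first says that random exploration either finishes a node or shows where its users disagree.

**Lemma 1.** *Step 2 takes at most three time steps. With probability at least $1-\delta_0$, it returns one of the following:*

*(i) a profile with $\mathbb E_\nu(p_{Zi}-\hat p_{vi})^2\le\varepsilon$ for all but at most $R/(2J)$ items outside $\mathcal U$;*

*(ii) a pool $\mathcal S$ of $M$ items outside $\mathcal U$ with $\frac1M\sum_{i\in\mathcal S}\mathrm{Var}_\nu(p_{Zi})\ge\varepsilon/6$.*

The second says that joint exploration turns disagreement into a good split. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 2.** *Given a pool as in (ii), with probability at least $1-\delta_0$ Step 3 returns a test whose outcome $b$ on a sample from $v$ satisfies*

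$$
\mathsf H(b)\le2\,\mathsf I(Z;b)\qquad\text{and}\qquad\text{time spent on }v\le\Lambda\,\mathsf H(b).
$$

*In every case, a node takes at most $\Lambda$ time steps.*

The first inequality limits how quickly the population fragments. The second charges time to fragmentation. Both are ultimately paid for by the entropy of the type, which is at most $\log k$.

**Proof of Theorem 1.** Use $J$ batches of $\lceil2N/\rho_0\rceil$ scouts. By (1), this is at most $\delta n$ users.

Batch $j$ has no influence on the questionnaire before the $j$-th node is created. Conditionally on the construction up to then, its members who reach that node are independent samples from it. Call the probability of reaching a node its *mass*. We may take $N$ to be at least a large multiple of $\log(1/\delta_0)$. By Chernoff bounds, except with probability $\delta_0$, Step 1 keeps a node of mass at least $\rho_0$ and abandons a node of mass at most $\rho_0/4$.

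By a union bound, with probability at least $1-3J\delta_0=1-\delta$, this statement and both lemmas hold at every processed node. Fix a questionnaire for which they do.

The nodes that split at a given time step are disjoint, and each has mass above $\rho_0/4$. So splits create at most $8T_{\rm learn}/\rho_0$ nodes. Including roots, there are at most $J$ nodes, and the limit on processed nodes is never binding. Let $\mathcal B$ consist of $\mathcal U$ and the exceptional items of all neighborhoods. Then $|\mathcal B|\le R$, and (b) follows from Lemma 1.

For (a), consider a pass whose root has mass at least $\delta$, and condition on an ordinary user being in that root. Let $V$ be the last node she reaches in the pass. Summing over the completed splits $v$, the chain rule gives

$$
\mathsf H(V)=\sum_v\mathbb P(v)\,\mathsf H(b_v\mid v)\le2\sum_v\mathbb P(v)\,\mathsf I(Z;b_v\mid v)=2\,\mathsf I(Z;V)\le2\log k. \tag{2}
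$$

There are two ways for $V$ not to be final.

- *$V$ is abandoned in Step 1.* Then its conditional probability is below $\rho_0/\delta=k^{-8}$. By (2) and Markov's inequality applied to $\log(1/\mathbb P(V))$, this happens with probability at most $\frac14$.
- *The pass ends before $V$ is processed.* Then the user has spent at least $8\Lambda\log k$ steps in completed splits. By Lemma 2 and (2), the expectation of that time is at most $2\Lambda\log k$. So this also has probability at most $\frac14$.

Each pass therefore halves the unresolved mass until it is at most $\delta$. This proves (a). ∎

Next we show that a profile can answer an interview in place of the user.

**Lemma 3.** *Assume (b), and fix a neighborhood $v$ and an interview of length $t$ that avoids $\mathcal B$. Let $P_z$ be the law of its transcript on a user of type $z$. Let $\hat P$ be the law when the answers are independent coins with means $\hat p_v$. Then $\mathbb E_\nu\,\mathrm{TV}(P_Z,\hat P)\le t\sqrt\varepsilon$. Under A0, it is also at most $\sqrt{t\varepsilon/\beta}$.*

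*Proof.* Let $i_1,i_2,\dots$ be the items asked. Coupling the answers one at a time gives

$$
\mathrm{TV}(P_z,\hat P)\le\mathbb E_{\hat P}\sum_s|p_{zi_s}-\hat p_{vi_s}|.
$$

Under A0, the chain rule gives

$$
\mathrm{KL}(\hat P\,\|\,P_z)\le\mathbb E_{\hat P}\sum_s\frac{(p_{zi_s}-\hat p_{vi_s})^2}{\beta(1-\beta)} .
$$

The law $\hat P$ does not depend on $z$. We may therefore average over $z\sim\nu$ inside the sums and apply (b) to each item. Jensen's and Pinsker's inequalities finish the proof. ∎

**Proof of Theorem 2.** Let $T_{\max}=\lfloor R/(2J)\rfloor$, and run the algorithm with $R_1=\lfloor\delta T_{\max}\rfloor$ in place of $R$. Since $J$ does not depend on $R$, Theorem 1 applies if $C'$ is large. The stated lower bounds on $T_{\max}$ then hold too.

Let $O_v$ be the $T_{\max}$ items outside $\mathcal U$ with the largest $\hat p_{vi}$. After time $T_{\rm learn}$, ordinary users in $v$ receive $O_v$ in random order. They have consumed none of these items. Everyone else receives arbitrary new items.

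Fix a questionnaire satisfying (a) and (b). For $i\notin\mathcal B$,

$$
\mathbb E\big[\,|\upsilon(p_{ui})-\upsilon(\hat p_{vi})|\ \big|\ u\in v\big]\le\delta. \tag{3}
$$

Indeed, the left side is at most $\sqrt\varepsilon$ for the liked objective and at most $\varepsilon/\Delta^2$ for the likable one. Put $a_v=\min_{i\in O_v}\upsilon(\hat p_{vi})$. At most a $\delta$ fraction of $O_v$ lies in $\mathcal B$, so we earn at least $a_v-2\delta$ per step in $v$.

The set $\mathcal B'=\mathcal B\cup\bigcup_vO_v$ has at most $R$ items. Take any informed recommender that avoids it. Its first $t$ steps with a random user form an interview, because the other users can be simulated from the model.

Draw a type and a neighborhood as for an ordinary user, and run this interview on fresh ratings of that type. Given $v$, replacing $P_Z$ by $\hat P$ changes the average reward by at most $\delta$, by Lemma 3. After the replacement, the items are independent of $Z$ and lie outside $\mathcal B\cup O_v$. By (3) and the monotonicity of $\upsilon$, they earn at most $a_v+\delta$ each.

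Allowing $\delta$ for unresolved users, we obtain

$$
\mathrm{OPT}(t,R)\le\sum_v\mathbb P(v)(a_v+2\delta)+\delta .
$$

So an ordinary user earns at least $\mathrm{OPT}(t,R)-5\delta$ per step after $T_{\rm learn}$. The scouts and the failure event each cost at most a further $\delta$. ∎

## 5 Discussion and Related Work

We have shown that ignorance of the latent sources lengthens the cold start by only polylogarithmic factors, instance by instance. The model and the two kinds of exploration are due to Bresler, Chen and Shah [1]. Heckel and Ramchandran [2] treat one-class feedback, again with separated types. Bresler and Karzand [3, 4] obtain nearly matching regret bounds when the preferences of types are i.i.d. random. Pal et al. [5] obtain square-root regret with a constant number of incoherent clusters and logarithmically many repetitions of an item. Lee et al. [6] need no separation, but they allow unlimited repetition and their per-user bounds are polynomial in $k$. To our knowledge, no earlier algorithm with polynomially many users competes with an informed adaptive recommender on arbitrary sources.

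Decision-tree interviews for new users were proposed by Golbandi et al. [7], who train them on existing ratings. Greedy information gathering with a known model is analyzed by Chen et al. [8]. Charging conditional variance to a bounded entropy, as in (2), is the idea of the pinning lemma [9, 10]. The additional requirement here is Lemma 2: each split must be learned from unlabeled users, quickly, and with little entropy beyond the information it gives.

The closest technical work is that of Liu and Li [11] and of Diakonikolas and Kane [12]. They learn mixtures by repeatedly projecting high-order moments onto $k$ dimensions. Our Lemma 4 uses their idea. To handle unseparated sources and unrepeatable ratings, we combine it with two-view whitening [13] and the boosting procedure of multicalibration [14]. The random cuts in Lemma 2 use the hash function of Datar et al. [15].

Our results also give a precise form to the closing conjecture of [1]. Consider the mixture of product distributions with means $\hat p_v$, weighted by the masses of the neighborhoods, with the unresolved mass placed arbitrarily. By Lemma 3, under A0, no adaptive test reading $t$ coordinates outside $\mathcal B$ distinguishes it from the true mixture with advantage above $\delta+\sqrt{t\varepsilon/\beta}$. It is learned in time polynomial in $k$, $m$ and $t$, from nearly $t$ coordinates per sample. The algorithms of [16, 17, 18] pursue the stronger goals of density estimation or parameter recovery, and their costs are exponential in $k$.

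The results have limitations. The degree $C$ is large, so the algorithm is not practical as written, and we report no experiments. It needs an upper bound on $k$. In the incoherent case with constant parameters, [1] needs fewer users and can have a smaller power of $\log k$. We do not know whether $T_{\rm learn}=O(\log(k)/\varepsilon)$ is achievable with polynomially many users, or whether the nearly linear dependence on $t$ in Theorem 2 survives without A0.

## A Appendix

Throughout, we work at one node, with type distribution $\nu$. To *estimate* an expectation means to average over scouts not used before. We estimate polynomially many, polynomially bounded quantities to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many scouts make all estimates accurate, except with probability $\delta_0/10$. We assume that they are.

### A.1 Proof of Lemma 1

Let $R_0=R/(2J)$, so that $R_0\ge M$. Choose a uniformly random set $\mathcal A$ of $\lceil2Mm/R_0\rceil$ items outside $\mathcal U$, or all of them if there are fewer. Let $D$ be the covariance matrix of $(p_{Zi})_{i\in\mathcal A}$. It has rank at most $k$ and diagonal entries at most $\frac14$.

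The diagonal of $D$ cannot be observed directly, since no item is rated twice. For $i\ne j$, however, $D_{ij}=\mathrm{Cov}(Y_i,Y_j)$. Scouts rate random pairs from $\mathcal A$, and we estimate every off-diagonal entry to within $1/(4|\mathcal A|)$. Putting zeros on the diagonal gives a symmetric matrix within $\frac12$ of $D$ in operator norm.

Let $\hat D$ be its best rank-$k$ approximation. Then $\hat D-D$ has operator norm at most $1$ and rank at most $2k$. Bounding the diagonal by the nuclear norm gives

$$
\sum_{i\in\mathcal A}|\hat D_{ii}-D_{ii}|\le2k\le M\varepsilon/6. \tag{4}
$$

Let $\mathcal S$ be the $M$ items with the largest $\hat D_{ii}$. If the average of these values exceeds $\varepsilon/3$, return $\mathcal S$. By (4), it satisfies (ii).

Otherwise declare the node final. By (4), any $M$ items of $\mathcal A$ have average variance at most $\varepsilon/2$. So fewer than $M$ items of $\mathcal A$ have variance above $\varepsilon/2$. If there were $R_0$ such items outside $\mathcal U$, then by the Chernoff bound for sampling without replacement, $\mathcal A$ would contain at least $M$ of them, except with probability $e^{-M/4}\le\delta_0/2$.

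In one more time step, $O(m\varepsilon^{-1}\log(m/\delta_0))$ new scouts each rate a random item outside $\mathcal U$. This gives estimates $\hat p_{vi}$ within $\sqrt{\varepsilon/2}$ of $\mathbb E_\nu p_{Zi}$ for all such items. Adding variance and squared bias proves (i). ∎

### A.2 Proof of Lemma 2

Restrict all preference vectors to $\mathcal S$, and write $\|c\|^2=\frac1M\sum_{i\in\mathcal S}c_i^2$. We write $|\cdot|$ for the usual Euclidean norm. A type is *heavy* if $\nu_z\ge\eta$. The other types have total weight at most $k\eta$.

A *draw* from a user is a pair $(i,Y_i)$ with $i$ uniform in $\mathcal S$. Items are drawn with replacement. When an item recurs, the user receives a filler and her earlier rating is reused. Among $\ell$ draws, a recurrence has probability at most $\ell^2/M$.

We need two lemmas, proved in Appendices A.2.1 and A.2.2. The first finds candidates for the sources, and the second matches a user to a candidate.

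**Lemma 4.** *Let $M\ge3\cdot10^4\ell^3/\eta$. From $2\ell$ draws of each of polynomially many scouts, one can compute in polynomial time a list $\mathcal L\subset[0,1]^{\mathcal S}$ of size $\mathrm{poly}(k,\ell,1/\eta)\log(1/\delta_0)$. With probability at least $1-\delta_0/3$, every heavy type $z$ has some $c\in\mathcal L$ with $\|c-p_z\|^2\le\log(e/\eta)/\ell$.*

**Lemma 5.** *Let $\mathcal L\subset[0,1]^{\mathcal S}$ contain a point within squared distance $d$ of $p_z$. Let $X\in\mathcal L$ minimize $\sum(y-c_i)^2$ over $\ell$ draws $(i,y)$ from a user of type $z$. With probability at least $1-2\eta-\ell^2/M$,*

$$
\|X-p_z\|^2\le12d+6\log(|\mathcal L|/\eta)/\ell .
$$

**The procedure.** Let $c_0=10^{-7}$. At scale $r$, compute $\mathcal L$ with $\ell=\ell_r$. We have $\log(|\mathcal L|/\eta)=O(\log Q+\log C_1)$. So if $C_1$ is large and Lemma 4 succeeds, every heavy type is within $c_0r$ of the list. Moreover, for a user of heavy type $z$,

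$$
\mathbb P\big(\|X-p_z\|>c_0r\big)\le3\eta. \tag{5}
$$

A random *cut* with center $c\in\mathcal L$ is the function

$$
\phi(x)=\mathbf 1\{\|x-c\|>\varrho\}\cdot\lambda_{\lfloor g(x)/r+U\rfloor}.
$$

Here $\varrho$ is uniform on $[r/5,2r/5]$, $U$ is uniform on $[0,1]$, the $\lambda_j$ are fair bits, and $g(x)=M^{-1/2}\sum_ig_ix_i$ with standard normal $g_i$. All of these are independent. Once chosen, the cut is common to all users. Its *test* takes $\ell_r$ draws and returns $b=\phi(X)$.

Let $\theta_z=\mathbb P(b=1\mid Z=z)$ and $\bar\theta=\mathbb E\theta_Z$, and define

$$
D_{\rm ind}=2\bar\theta(1-\bar\theta),\qquad D_{\rm same}=2\,\mathbb E[\theta_Z(1-\theta_Z)],\qquad \mathrm{score}=D_{\rm ind}-100D_{\rm same}.
$$

These are the probabilities that the test separates two independent users, and two users of the same type. We estimate $D_{\rm same}$ by testing one scout twice. The two runs share an item with probability at most $\ell_r^2/M\le\eta$, which bounds the bias. We can therefore estimate the score to within $\varepsilon'/120$.

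For every center, try $\lceil(40/\varepsilon')\log(3/\delta_0)\rceil$ random cuts. Accept a test if its estimated score is at least $\varepsilon'/(60r^2)$. If none is accepted, go to the next scale. All ratings for one scale are collected at once, in $2\ell_r$ time steps.

**Some test is accepted.** Let $Z,Z'\sim\nu$ be independent, and put $G(r)=\mathbb P(\|p_Z-p_{Z'}\|>r)$. Property (ii) gives

$$
\frac\varepsilon3\le\mathbb E\|p_Z-p_{Z'}\|^2\le\frac\varepsilon6+64\sum_{j=1}^{j_0}8^{-2j}G(8^{-j}).
$$

Let $r$ maximize $r^2G(r)$ over all $r=8^{-j}$ with $j\ge1$, and write $G=G(r)$. Then $r^2G\ge\varepsilon'$, so $r$ is a scale and $G\ge\varepsilon'$. By maximality, $G(r/8)\le64G$.

Suppose the procedure reaches this scale and Lemma 4 succeeds there. Heavy types have total weight at least $\frac12$, so some heavy type $y$ satisfies

$$
\mathbb P(\|p_Z-p_y\|>r/8)\le128G .
$$

Take a center $c$ within $c_0r$ of $p_y$. Call a user *typical* if her type $z$ is heavy and $\|X-p_z\|\le c_0r$.

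Consider two users of the same type $Z$. By (5), both are typical except with probability $4k\eta$. If they are typical and $\|p_Z-p_y\|\le r/8$, both get outcome $0$. If they are typical and $p_Z$ is farther away, their points are still within $2c_0r$ of each other. The radius then separates them with probability at most $10c_0$, and the floor function does so with probability at most $2c_0$. Averaging over the cut,

$$
\mathbb E D_{\rm same}\le128G\cdot12c_0+4k\eta .
$$

Now consider two independent users. With probability at least $G-5k\eta$, they are typical and their sources are more than $r$ apart. Then $\|X-X'\|\ge(1-2c_0)r$. One of the two points, say $X$, is therefore more than $2r/5$ from $c$.

The difference $g(X)-g(X')$ is normal with variance $\|X-X'\|^2$. It exceeds $r$ in absolute value with probability at least $4/13$. In that case the two points use different bits $\lambda_j$, and with probability $\frac14$ the bit of $X$ is $1$ and that of $X'$ is $0$. Hence

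$$
\mathbb E D_{\rm ind}\ge(G-5k\eta)/13 .
$$

Since $k\eta\le10^{-5}G$, the expected score is at least $G/20$. The score is at most $1$, so it is at least $G/40\ge\varepsilon'/(40r^2)$ with probability at least $G/40\ge\varepsilon'/40$. Except with probability $\delta_0/3$, one of the cuts tried has such a score, and it passes the threshold.

**Every accepted test is good.** A test accepted at any scale $r$ has true score at least $\varepsilon'/(120r^2)$. Therefore

$$
\mathsf H(b)\ge D_{\rm ind}\ge\frac{\varepsilon'}{120r^2}.
$$

The $\ell_r$ grow geometrically, so the total time spent on the node is at most $7C_1r^{-2}\log Q\le\Lambda\,\mathsf H(b)$. Since every scale has $r^2\ge\varepsilon'$, the time never exceeds $\Lambda$, whether or not a test is accepted.

By symmetry assume $\bar\theta\le\frac12$. A positive score gives $D_{\rm same}\le\bar\theta/50$. The function $\chi(x)=x\log(e/x)$ is increasing and concave on $[0,1]$, and the binary entropy of $\theta$ is at most $\chi(2\theta(1-\theta))$. By Jensen's inequality,

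$$
\mathsf H(b\mid Z)\le\chi(D_{\rm same})\le\frac{\bar\theta}{50}\log\frac{50e}{\bar\theta}\le\frac{\bar\theta}2\log\frac1{\bar\theta}\le\frac12\mathsf H(b).
$$

Thus $\mathsf H(b)\le2\,\mathsf I(Z;b)$. ∎

#### A.2.1 Proof of Lemma 4

Write $\mathbb E_z$ for expectation over a user of type $z$ and her draws, and let $\mathbb E=\sum_z\nu_z\mathbb E_z$. Put

$$
\omega=\frac1{100\ell},\qquad K=\frac{k}{\eta\omega},\qquad \kappa=\frac\ell M\le\frac{\eta\omega^2}3,\qquad d=\frac{\log(e/\eta)}\ell .
$$

For $s=0,\dots,\ell$ we build a map $\psi_s$ from sequences of $s$ draws to $\mathbb R^k$, such that

$$
\mathbb E[\psi_s\psi_s^\top]\preceq I,\qquad|\psi_s|\le K. \tag{6}
$$

We start from a constant unit vector $\psi_0$. Define $\Phi_s(z)=|\mathbb E_z\psi_s|$. By (6) and Cauchy–Schwarz, $\Phi_s(z)^2\le1/\nu_z$. We will show that $\Phi_s(z)$ grows geometrically until a good candidate for $p_z$ appears.

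Given $\psi=\psi_s$, let $x$ denote the first $s$ draws and $(i,y)$ the next one.

**Prediction.** Let $\alpha=\omega/(4kM)$. We find a function $q(x)\in[0,1]^{\mathcal S}$ such that

$$
\big|\mathbb E\big[\psi_a(x)\psi_{a'}(x)\,\mathbf 1\{i=j\}\,q_j(x)^{\sigma}\,(y-q_j(x))\big]\big|\le\alpha \tag{7}
$$

for all coordinates $a,a'\in[k]$, all $j\in\mathcal S$ and $\sigma\in\{0,1\}$.

Start with $q\equiv\frac12$ and estimate all these expectations to within $\alpha/4$. If no estimate exceeds $3\alpha/4$ in absolute value, (7) holds. Otherwise we have a function $h(x,i)$ with $|h|\le K^2$ and $\mathbb E[h\cdot(y-q_i)]\ge\alpha/2$. Replace $q_i(x)$ by $q_i(x)+\alpha h(x,i)/(2K^4)$, clipped to $[0,1]$, and repeat. Each update lowers $\mathbb E(y-q_i(x))^2$ by at least $\alpha^2/(4K^4)$, so there are at most $K^4/\alpha^2$ updates.

Add to $\mathcal L$ the vectors $q(x)$ of $\lceil(K^2/\omega)\log(6k/\delta_0)\rceil$ new scouts.

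**Extension.** Let $\xi(x,i,y)\in\mathbb R^{4kM}$ have coordinates

$$
\psi_a(x)\,\mathbf 1\{i=j\}\,q_j(x)^{\sigma}y^{\sigma'},\qquad a\in[k],\ j\in\mathcal S,\ \sigma,\sigma'\in\{0,1\}.
$$

Let $\tau=\omega/(12M)$. Estimate $\Sigma=\mathbb E\xi\xi^\top$ by a symmetric $\hat\Sigma$, to within $\tau$ in operator norm. Put $\zeta=(\hat\Sigma+2\tau I)^{-1/2}\xi$ and $u_z=\mathbb E_z\zeta$. Then $\mathbb E\zeta\zeta^\top\preceq I$ and $|\zeta|\le2K/\sqrt\tau$. By Cauchy–Schwarz, every function $F=w^\top\xi$ satisfies

$$
\mathbb E_zF\le|u_z|\sqrt{\mathbb EF^2+3\tau|w|^2}. \tag{8}
$$

**Compression.** Let $\zeta,\zeta'$ be computed from two independent sequences of $s+1$ draws from the same user, and put $\Gamma=\mathbb E\zeta\zeta'^\top$. We claim that

$$
\Gamma_0\preceq\Gamma\preceq\Gamma_0+\kappa I,\qquad\text{where }\Gamma_0=\sum_z\nu_zu_zu_z^\top. \tag{9}
$$

Take a unit vector $w$ and let $f=w^\top\zeta$. Given the user's rating vector $Y$, the two sequences are i.i.d. Hence

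$$
w^\top\Gamma w=w^\top\Gamma_0w+\sum_z\nu_z\mathrm{Var}_z\big(\mathbb E[f\mid Y]\big).
$$

For a fixed sequence $\mathcal I$ of items, $f$ depends only on the ratings in $\mathcal I$. Expand it in the orthonormal product basis of type $z$. Its coefficients $\hat f_{\mathcal I}(A)$ vanish unless $A\subseteq\mathcal I$, and a nonempty set $A$ lies in $\mathcal I$ with probability at most $\kappa$. By Cauchy–Schwarz,

$$
\mathrm{Var}_z\big(\mathbb E[f\mid Y]\big)=\sum_{A\ne\emptyset}\big(\mathbb E_{\mathcal I}\hat f_{\mathcal I}(A)\big)^2\le\kappa\sum_A\mathbb E_{\mathcal I}\hat f_{\mathcal I}(A)^2=\kappa\,\mathbb E_zf^2 .
$$

Since $\mathbb Ef^2\le1$, this proves (9).

Estimate $\Gamma$ by a symmetric $\hat\Gamma$, to within $\kappa$ in operator norm. Let the rows of $\Pi$ be its top $k$ orthonormal eigenvectors, and set

$$
\psi_{s+1}=\Pi\zeta\cdot\mathbf 1\{|\Pi\zeta|\le K\}.
$$

This satisfies (6), and it is computable in polynomial time from $\psi_s(x)$ and $(i,y)$.

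As $\Gamma_0$ has rank at most $k$, the remaining eigenvalues of $\hat\Gamma$ are at most $2\kappa$. So every unit vector $w$ orthogonal to the rows of $\Pi$ has $\nu_z(w^\top u_z)^2\le3\kappa$. For heavy $z$, projection therefore shortens $u_z$ by at most $\sqrt{3\kappa/\eta}\le\omega$. Truncation moves the mean by at most $\mathbb E_z|\Pi\zeta|^2/K\le k/(\eta K)=\omega$. Thus

$$
\Phi_{s+1}(z)\ge|u_z|-2\omega. \tag{10}
$$

**Growth.** Fix a heavy type $z$, and write $p=p_z$ and $\Phi_s=\Phi_s(z)$. Suppose, for a contradiction, that at every step $s<\ell$,

$$
\mathbb P\big(\|q(x)-p\|^2\le d\big)\le\omega/K^2. \tag{11}
$$

This forces $d<1$. Assume inductively that $\Phi_s\ge1$. Let $f(x)$ be the inner product of $\psi_s(x)$ with the unit vector along $\mathbb E_z\psi_s$. Then $\mathbb E_zf=\Phi_s$, $\mathbb Ef^2\le1$ and $|f|\le K$. Define

$$
F=f(x)\,\big(1-(q_i(x)-p_i)(y-p_i)\big).
$$

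Expanding the bracket shows that $F=w^\top\xi$ with $|w|^2\le4M$.

Under type $z$, the factor $y-p_i$ has conditional mean zero unless $i$ already occurs in $x$. Given $x$, this has probability at most $\kappa$. Therefore

$$
\mathbb E_zF\ge\Phi_s-\kappa\,\mathbb E_z|f|\ge\Phi_s-\kappa/\sqrt\eta\ge\Phi_s-\omega .
$$

For the second moment, use $(y-p_i)^2\le1$ and $y-p_i=(q_i-p_i)+(y-q_i)$. Since $i$ is uniform and independent of $x$,

$$
\mathbb EF^2\le\mathbb E\big[f^2(1-\|q(x)-p\|^2)\big]-2\,\mathbb E\big[f^2(q_i-p_i)(y-q_i)\big].
$$

By (11), the first term is at most $1-d+\omega$. Expanding $f^2$ and applying (7) bounds the second by $4kM\alpha=\omega$. Also $3\tau|w|^2\le\omega$. Now (8) and (10), together with $d\ge100\omega$ and $\omega\le1/100$, give

$$
\Phi_{s+1}\ge\frac{\Phi_s-\omega}{\sqrt{1-d+3\omega}}-2\omega\ge\Phi_s(1-3\omega)e^{(d-3\omega)/2}\ge\Phi_se^{d/2-6\omega}\ge1 .
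$$

Hence $\Phi_\ell^2\ge e^{\ell d-0.12}>1/\eta$, which contradicts $\Phi_\ell^2\le1/\nu_z$.

So (11) fails at some step. Except with probability $\delta_0/(6k)$, one of the vectors added to $\mathcal L$ at that step is within squared distance $d$ of $p_z$. A union bound over the heavy types completes the proof. ∎

#### A.2.2 Proof of Lemma 5

At a cost of $\ell^2/M$ in probability, we may treat the draws as independent. Write $p=p_z$, and for one draw let

$$
E(c)=(y-c_i)^2-(y-p_i)^2=(c_i-p_i)^2-2(c_i-p_i)(y-p_i).
$$

Hoeffding's lemma gives $\mathbb E[e^{\lambda E(c)}\mid i]\le\exp\big((\lambda+\lambda^2/2)(c_i-p_i)^2\big)$. On $[0,1]$ we have $e^{-x/2}\le1-x/3$ and $e^{3x/2}\le1+4x$. Therefore

$$
\mathbb Ee^{-E(c)}\le e^{-\|c-p\|^2/3},\qquad\mathbb Ee^{E(c)}\le e^{4\|c-p\|^2}.
$$

Let $c^*\in\mathcal L$ satisfy $\|c^*-p\|^2\le d$. Apply Markov's inequality to the first bound for every $c\in\mathcal L$, and to the second for $c^*$. With probability at least $1-2\eta$, the sums over the $\ell$ draws satisfy

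$$
\frac\ell3\|X-p\|^2-\log\frac{|\mathcal L|}\eta\le\sum E(X)\le\sum E(c^*)\le4\ell d+\log\frac1\eta .
$$

Rearranging proves the lemma. ∎
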